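\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\cE}{\mathcal E}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{\underline{#1}} :- }
\newcommand{\pf}{\par\noindent\underline{Proof} :- }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{\textbf{Worst-case FWER for normal distribution with a given mean correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bhandari proposed a correction, proportional to the mean correlation, to the family-wise error rate (FWER) of Bonferroni's procedure for nearly independent normal statistics. We determine how far it extends to arbitrary correlation matrices. For $n$ one-sided tests at a fixed level $\alpha\le0.1$, we find the asymptotics of the largest FWER compatible with mean correlation at least $r$, uniformly in $r$. The correction survives as an asymptotic upper bound up to $r\sim(2\alpha\log n)^{-2}$, and an example shows that it goes no further. For large $n$, the equicorrelated matrix is the exact worst case up to a slightly smaller threshold, which we also determine. A finite-sample version shows that, for every $n$, \v Sid\'ak's one-sided procedure at level at most $0.025$ is valid whenever the mean correlation is nonnegative.
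\end{abstract}

\section{Introduction}

The error rate of a multiple test of $n$ normal statistics depends on $\binom n2$ correlations, and one would like to account for them by a single number. Efron (2007) used their root mean square. In multiple comparisons, a long-standing approximation replaces every correlation by the mean correlation $\bar\rho$ (Hochberg and Tamhane (1987), Iyengar (1988), Dunnett and Tamhane (1995)). Das and Bhandari (2023) arrived at $\bar\rho$ by expanding the family-wise error rate (FWER) of Bonferroni's procedure when all correlations are $O(n^{-\beta})$. With their series summed, the approximation for one-sided tests with level $\alpha$ and cutoff $c$ is
\begin{equation}\label{DB}
\FWER\approx 1-e^{-\alpha}-\tfrac12\alpha^2e^{-\alpha}c^2\bar\rho .
\end{equation}
Datta and Dey (2026) obtain the independent limit under a decay condition on the correlations. For a fixed common correlation $\rho>0$, Das and Bhandari (2021) gave the asymptotic bound $\alpha(1-\rho)$, and Dey and Bhandari (2023) showed that the FWER tends to zero.

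The known exact comparisons with the equicorrelated case ask for much more than the value of $\bar\rho$. The inequality of \v Sid\'ak (1967) is for two-sided tests. For one-sided tests, Slepian (1962) needs a lower bound on every correlation. In his solution of the weak simplex conjecture, Mulgund (2026a) proved that independence is the worst case among matrices $\Sigma\succeq\mathbf 1\mathbf 1^T/n$. When $\bar\rho=0$, this condition forces the correlations in every row to sum to zero. Mulgund (2026b) then showed that common correlation $-1/(n-1)$ is the worst case among all matrices. These results hold at every cutoff.

Here we work at the cutoffs used in testing and assume nothing about $\Sigma$ except a lower bound on $\bar\rho$. We prove that the average correlation approximation is conservative under an explicit finite-sample condition. For fixed $\alpha\le0.1$ and $n\to\infty$, we locate the point where this fails, and we find the correction that replaces \eqref{DB} in the worst case. We know of no earlier result of this kind for general $n$, apart from the endpoint treated by Mulgund (2026b).

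Section 2 fixes the notation. Section 3 gives the examples that shape the question. Section 4 contains the theorems and their proofs, and section 5 evaluates the finite-sample condition.

\section{Description of the problem}

Let $n\ge3$. Under the intersection null hypothesis, $X\sim N_n(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a possibly singular correlation matrix. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The $i$th hypothesis is rejected when $X_i>c$, where
$$\bar\Phi(c)=p=\alpha/n,\qquad 0<\alpha<1 .$$
Put
$$F(\Sigma)=P(\max_iX_i\le c),\qquad \FWER(\Sigma)=1-F(\Sigma),\qquad \bar\rho(\Sigma)=\binom n2^{-1}\sum_{i<j}\rho_{ij}.$$
The function $F$ is continuous. An upper bound on $\FWER(\Sigma)$ also applies when only some of the hypotheses are true. Our object is
$$W_n(r)=\max\{\FWER(\Sigma):\bar\rho(\Sigma)\ge r\},\qquad -\tfrac1{n-1}\le r\le1 .$$

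Let $M_n(r)$ be the matrix with all correlations equal to $r$. When $\bar\rho=r$, the average $\bar X$ has standard deviation
$$\sigma_r=\sqrt{(1+(n-1)r)/n},$$
and $\sqrt r\le\sigma_r\le\sqrt r+n^{-1/2}$ for $r\ge0$. We also use
$$h=\phi(c)/p=E(X_1\mid X_1>c)>c,\qquad \kappa=1+\frac{3}{ec^2},\qquad x_+=\max(x,0).$$
For fixed $\alpha$, we have $h\sim c\sim\sqrt{2\log n}$.

Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$. For nonsingular $\Sigma$, the identity of Plackett (1954) states that
\begin{equation}\label{plackett}
\frac{\partial F}{\partial\rho_{ij}}=w_{ij}:=\phi_{\rho_{ij}}(c,c)\,P(X_k\le c\ \ \forall k\ne i,j\mid X_i=X_j=c)>0 .
\end{equation}
The number $w_{ij}$ is also the mixed derivative of $F$ in the $i$th and $j$th cutoffs. The same identity holds for unequal cutoffs.

\section{Motivation behind the worst-case formulation}

Three examples show what can be hoped for.
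\begin{itemize}
\item For even $n$, let half of the statistics equal a standard normal $Z$ and the other half equal $-Z$. Then $\bar\rho=-1/(n-1)$, but $\FWER=2\alpha/n$. So \eqref{DB} can extend to all matrices only as an upper bound.
\item Let $n=3$ and take the cutoff $0$. Then $F=\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$. For small $a>0$, the correlations $(-2a,a,a)$ have mean zero and give a larger FWER than independence. So some restriction on the cutoff is needed.
\item Fix $0<r<1$. Let $\lfloor n\sqrt r\rfloor$ statistics coincide, and let the rest be independent. Then $\bar\rho\to r$ and $\FWER\to1-e^{-\alpha(1-\sqrt r)}$, whereas $\FWER(M_n(r))\to0$. So some restriction on $r$ is needed.
\end{itemize}
The last example raises $\log F$ above its independent value by about $\alpha\sqrt r$, while \eqref{DB} predicts a rise of $\alpha^2c^2r/2$. The two are comparable when $\alpha c^2\sqrt r$ is of order one. We shall see that no correlation structure defeats the correction at a smaller scale.

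\section{FWER under a given mean correlation}

\begin{theorem}\label{finite}
Let $n\ge3$ and $-1/(n-1)\le r<1$. Suppose that
\begin{equation}\label{cond}
\alpha+\kappa h^2p\,(n\sigma_r-1)_+\,(1-r_+)^{-h^2-1}\le0.11 .
\end{equation}
Then every correlation matrix with $\bar\rho(\Sigma)\ge r$ satisfies
$$\FWER(\Sigma)\le\FWER(M_n(r)).$$
\end{theorem}

To describe the exact range of this inequality, define
$$\chi(x)=x-1+\exp\{-\alpha(e^{x/\alpha}-1)\}.$$
The derivative $\chi'(x)$ has the sign of $\alpha(y-1)-\log y$, where $y=e^{x/\alpha}$. Hence $\chi$ first decreases and then increases on $[0,\infty)$. Since $\chi(0)=0<\chi(1)$, it has a unique positive zero $u_\alpha<1$. It is negative on $(0,u_\alpha)$ and positive beyond.

\begin{theorem}\label{threshold}
Fix $0<\alpha\le0.1$. Let $r=r_n\ge0$ satisfy $\alpha c^2\sqrt r\to u<\infty$.
\begin{itemize}
\item[(a)] If $u<u_\alpha$, then $W_n(r)=\FWER(M_n(r))$ for all large $n$.
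\item[(b)] If $u>u_\alpha$, then for all large $n$ some $\Sigma$ with $\bar\rho(\Sigma)=r$ has $\FWER(\Sigma)>\FWER(M_n(r))$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{envelope}
Fix $0<\alpha\le0.1$. As $n\to\infty$, uniformly in $-1/(n-1)\le r\le1$,
$$1-W_n(r)=\Big(1-\frac\alpha n\Big)^n\exp\{(1+o(1))\Psi_n(r)\},\qquad
\Psi_n(r)=\begin{cases}\frac12\alpha^2c^2r,& r\le(\alpha c^2)^{-2},\\[3pt] \alpha\sqrt r-\frac1{2c^2},& r>(\alpha c^2)^{-2}.\end{cases}$$
\end{theorem}

\head{Remarks}
\begin{itemize}
\item Let $r>0$ and $\alpha c^2\sqrt r\to u\in[0,\infty]$. By theorem \ref{envelope}, the guaranteed reduction of the FWER, divided by the correction in \eqref{DB}, has the limit
$$\frac{\FWER(I)-W_n(r)}{\frac12\alpha^2e^{-\alpha}c^2r}\longrightarrow\begin{cases}1,&u\le1,\\ 1-(1-1/u)^2,&u>1.\end{cases}$$
So the correction holds as an upper bound for all matrices precisely up to $r\sim(2\alpha\log n)^{-2}$. Individual correlations may be as large as $\pm1$.
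\item For fixed $r\ge0$, we get $W_n(r)\to1-e^{-\alpha(1-\sqrt r)}$. The third example of section 3 is therefore asymptotically extremal.
\item The thresholds $u_\alpha$ and $1$ are distinct but very close. Indeed $\chi(0.99)<0$, so $1-u_\alpha<\exp\{-0.1(e^{9.9}-1)\}$ for $\alpha\le0.1$.
\end{itemize}

The proofs use the following special case of Ehrhard's inequality for convex sets.

\begin{theorem}[Ehrhard (1983)]\label{ehrhard}
If $Y$ is a nondegenerate normal vector, then $y\mapsto\Phi^{-1}(P(Y_k\le y_k\ \forall k))$ is concave. In particular, $y\mapsto P(Y_k\le y_k\ \forall k)$ is log-concave.
\end{theorem}

\head{Proof of theorem \ref{finite}}
Like Mulgund (2026b), we examine a minimizer of $F$ through the weights $w_{ij}$. The main step is lemma \ref{exchange}. It shows that $F$ decreases when we begin to average two rows of $\Sigma$, provided that each of the two statistics is likely to be the only large one when it reaches the cutoff. Averaging preserves $\bar\rho$. Lemmas \ref{cone} and \ref{minimizer} then show that the proviso holds at a minimizer.

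Write $Q_i(x)=P(X_k\le c\ \forall k\ne i\mid X_i=x)$. The use of Ehrhard's inequality to pass to planar convex sets is in the spirit of Szarek and Werner (1999).

\begin{lemma}\label{exchange}
Let $\Sigma$ be nonsingular, with $Q_1(c)\ge0.89$ and $Q_2(c)\ge0.89$. Then
$$\Delta:=\sum_{k\ge3}(\rho_{1k}-\rho_{2k})(w_{1k}-w_{2k})\ge0,$$
with equality only if $\rho_{1k}=\rho_{2k}$ for all $k\ge3$.
\end{lemma}

\pf Put $\rho=\rho_{12}$ and
$$q(x_1,x_2)=P(X_k\le c\ \forall k\ge3\mid X_1=x_1,X_2=x_2).$$
This function is real analytic, takes values in $(0,1)$ and has bounded gradient. Let $q_k$ be its derivative in the $k$th cutoff, and let $D=\partial_1-\partial_2$. Applying $D$ to the conditional mean of $X_k$ gives $(\rho_{1k}-\rho_{2k})/(1-\rho)$. Hence $(1-\rho)Dq=-\sum_k(\rho_{1k}-\rho_{2k})q_k$. Also $w_{1k}=\int_{-\infty}^c\phi_\rho(c,x)q_k(c,x)\,dx$, and similarly for $w_{2k}$. Therefore
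$$\Delta=(1-\rho)\int_{-\infty}^c\phi_\rho(c,x)\,[Dq(x,c)-Dq(c,x)]\,dx .$$

Set $s=\sqrt{1-\rho^2}$ and $m=c(1-\rho)/s$. By theorem \ref{ehrhard}, the function
$$g(\tau,v)=\Phi^{-1}\Big(q\big(c-\tfrac s2(\tau-v),\,c-\tfrac s2(\tau+v)\big)\Big)$$
is concave. Put $g_\pm(\tau)=g(\tau,\pm\tau)$ and $\beta_\pm(\tau)=\mp\partial_vg(\tau,\pm\tau)$. The substitution $x=c-s\tau$ shows that $\Delta$ is a positive multiple of
\begin{equation}\label{twoint}
\sum_\pm\int_0^\infty\phi(\tau-m)\,\phi(g_\pm(\tau))\,\beta_\pm(\tau)\,d\tau .
\end{equation}
Both integrals converge absolutely. The tangent plane of $g$ at $(\tau,\pm\tau)$, evaluated at $(\tau',\mp\tau')$, gives
\begin{equation}\label{tangent}
2\tau'\beta_\pm(\tau)\ge g_\mp(\tau')-g_\pm(\tau)-g_\pm'(\tau)(\tau'-\tau).
\end{equation}

Consider the open convex sets $A_\pm=\{(\tau,\ell):\tau>0,\ \ell<g_\pm(\tau)\}$. Their probabilities under $N_2((m,0),I)$ are $Q_1(c)$ and $Q_2(c)$. Let $R_0=\sqrt{3/2}$, so that $\Phi(R_0)=0.8896\ldots<0.89$. Both sets contain the disc of radius $R_0$ about $(m,0)$, because a convex set that misses a point of this disc lies in a half-plane of probability at most $\Phi(R_0)$. In particular, $m\ge R_0$.

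Write the graphs of $g_\pm$ in polar coordinates about $(m,0)$:
$$\tau=\tau_\pm(\theta)=m+R_\pm(\theta)\cos\theta,\qquad g_\pm(\tau)=R_\pm(\theta)\sin\theta,\qquad R_\pm\ge R_0 .$$
Along a graph we have $R_\pm^2\,d\theta=-J_\pm\,d\tau$, where concavity gives
$$J_\pm=g_\pm(\tau)-(\tau-m)g_\pm'(\tau)\ge g_\pm(m)>0.$$
So $\theta$ is a valid parameter. It ranges over an interval $(\theta_\pm,\theta_0)$ with $-\pi/2\le\theta_\pm<\pi/2$. The upper endpoint is common to both graphs because $g_+(0)=g_-(0)$. We rewrite \eqref{twoint} as an integral in $\theta$ and consider two cases.

Suppose that $\theta$ lies in both intervals. Taking $\tau'=\tau_\mp(\theta)$ in \eqref{tangent} gives $2\tau_\mp\beta_\pm\ge(R_\mp/R_\pm-1)J_\pm$, that is,
\begin{equation}\label{polar}
\beta_\pm\Big|\frac{d\tau_\pm}{d\theta}\Big|\ge\frac{R_\pm(R_\mp-R_\pm)}{2\tau_\mp}.
\end{equation}
Since $\phi(\tau_\pm-m)\phi(g_\pm)=e^{-R_\pm^2/2}/(2\pi)$, the two integrands add up to at least
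\begin{equation}\label{pair}
\frac{(R_--R_+)\,\{G(R_+)-G(R_-)\}}{4\pi\tau_+\tau_-},\qquad G(t)=t\,(m+t\cos\theta)\,e^{-t^2/2}.
\end{equation}
For $t$ strictly between $R_+$ and $R_-$, we have $G(t)>0$ and
$$(\log G)'(t)\le\frac1t+\frac1{m+t}-t<\frac3{2R_0}-R_0=0 .$$
Thus \eqref{pair} is nonnegative, and it vanishes only if $R_+=R_-$.

Suppose next that $\theta$ lies in one interval only, say that of $g_+$. Then $|\theta|<\pi/2$, and the ray from $(m,0)$ in direction $\theta$ never meets the graph of $g_-$. So it stays in $A_-$. Let $\tau'$ be the abscissa of its point at distance $2R_+$. Then \eqref{tangent} gives $2\tau'\beta_+\ge J_+>0$, so the integrand is positive. This proves $\Delta\ge0$.

If $\Delta=0$, the two intervals coincide and $R_+=R_-$. Then \eqref{polar} gives $\beta_\pm\ge0$, and \eqref{twoint} forces $\beta_\pm=0$ on $(0,\infty)$. By concavity, $g$ does not depend on $v$ in the wedge $|v|\le\tau$. By analyticity, $Dq=0$ everywhere. But if $\rho_{1k}\ne\rho_{2k}$ for some $k$, then $q(x,-x)\to0$ as $x\to\infty$ or as $x\to-\infty$. This contradicts $q(x,-x)=q(0,0)>0$. \done

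The next lemma bounds the cost of adding a common factor. It adapts the normal cone argument of Nazarov (2003) to faces of codimension two. Define
$$\cE(\Sigma)=\alpha-\FWER(\Sigma)+(\kappa-1)\tbinom n2p^2>0 .$$
This differs from $F(\Sigma)$ by a constant.

\begin{lemma}\label{cone}
For nonsingular $\Sigma$, we have $\sum_{i<j}(1-\rho_{ij})w_{ij}\le h^2\cE(\Sigma)$.
\end{lemma}

\pf Write $X_k=\langle\xi,v_k\rangle$, with $\xi$ standard normal and the $v_k$ unit vectors. Let $K=\{\xi:\max_kX_k\le c\}$. Let $K_{ij}$ be the part of $K$ where exactly the constraints $i$ and $j$ are active, and put
$$B_{ij}=\big(K_{ij}+\{xv_i+yv_j:x,y>0\}\big)\cap\{X_i>c,\ X_j>c\}.$$
The nearest point of $K$ to a point of $B_{ij}$ lies in $K_{ij}$. So the sets $B_{ij}$ are disjoint, and
\begin{equation}\label{disjoint}
\sum_{i<j}P(B_{ij})\le P(\text{at least two rejections})\le\alpha-\FWER(\Sigma).
\end{equation}
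Fix $i,j$ and put $\rho=\rho_{ij}$. Membership of $B_{ij}$ imposes separate conditions on $(X_i,X_j)$ and on the component of $\xi$ orthogonal to $v_i,v_j$. The second condition has probability $w_{ij}/\phi_\rho(c,c)$. We shall use $\int_0^\infty e^{-cx-x^2/2}dx=1/h$.

If $\rho\ge0$, then $(X_i,X_j)=(c+x+\rho y,\ c+y+\rho x)$, and all $x,y>0$ are allowed. Hence
\begin{align*}
P(B_{ij})&=w_{ij}(1-\rho^2)\int_0^\infty\!\!\int_0^\infty e^{-c(x+y)-(x^2+2\rho xy+y^2)/2}\,dx\,dy\\
&\ge w_{ij}(1-\rho^2)\Big(\int_0^\infty e^{-c\sqrt{1+\rho}\,x-(1+\rho)x^2/2}dx\Big)^2=\frac{(1-\rho)w_{ij}}{h^2}.
\end{align*}

If $\rho<0$, the whole quadrant $X_i,X_j>c$ is allowed. The inverse correlation matrix of the pair has norm $(1+\rho)^{-1}\le(1+\rho)^{-2}$. Hence
$$P(B_{ij})\ge w_{ij}\Big(\int_0^\infty e^{-cz/(1+\rho)-z^2/(2(1+\rho)^2)}dz\Big)^2=\frac{(1+\rho)^2w_{ij}}{h^2}.$$
With $t=|\rho|/(1-|\rho|)$, the shortfall is
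$$\{(1-\rho)-(1+\rho)^2\}w_{ij}\le3|\rho|\phi_\rho(c,c)\le3te^{-c^2t}\phi(c)^2\le(\kappa-1)h^2p^2 .$$
Summing over pairs and using \eqref{disjoint} proves the lemma. \done

Now let $-1/(n-1)<r<1$ and $0<\varepsilon<\min\{1-r,\,1+(n-1)r\}$. Let $\mathcal C_\varepsilon$ be the set of correlation matrices with $\Sigma\succeq\varepsilon I$ and $\bar\rho\ge r$. It is compact, convex and invariant under permutations, and it contains $M_n(r)$.

\begin{lemma}\label{minimizer}
Let $\alpha\le0.11$ and let $\Sigma$ minimize $F$ on $\mathcal C_\varepsilon$. Put
$$P_i=P(X_i>c,\ X_k\le c\ \forall k\ne i),\qquad a_i=\mathrm{Corr}(X_i,\bar X),\qquad d_i=(n\sigma_ra_i-1)_+,$$
and let $S=\{i:P_i\ge0.89p\}$.
\begin{itemize}
\item[(a)] If $i,j\in S$, then $\rho_{ik}=\rho_{jk}$ for all $k\ne i,j$.
\item[(b)] For every $i$,
$$\frac{P_i}p\ge1-\alpha+p-\kappa h^2p\,d_i\,\frac{(1-r_+)^{-h^2}}{1-\varepsilon-r}.$$
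\end{itemize}
\end{lemma}

\pf (a) Let $i\in S$. We have $\int_{-\infty}^cQ_i\phi=F\ge0.89$ and $\int_c^\infty Q_i\phi=P_i\ge0.89p$. So $Q_i$ takes a value at least $0.89$ on each side of $c$, and log-concavity gives $Q_i(c)\ge0.89$. Move $\Sigma$ along the segment towards the matrix with $i$ and $j$ interchanged. This stays in $\mathcal C_\varepsilon$. By \eqref{plackett}, the initial derivative of $F$ is $-\Delta$, computed for the pair $i,j$. Minimality gives $\Delta\le0$, and lemma \ref{exchange} gives the claim.

(b) Replace $X_i$ by an independent standard normal variable, and call the new matrix $\Sigma'$. Then $\Sigma'\succeq\varepsilon I$. With $F_i=P(X_k\le c\ \forall k\ne i)$, we claim that
\begin{equation}\label{replace}
F(\Sigma)-F(\Sigma')=pF_i-P_i,\qquad \bar\rho(\Sigma')\ge r-d_i\big/\tbinom n2 .
\end{equation}
The first statement follows from $F(\Sigma)=F_i-P_i$ and $F(\Sigma')=(1-p)F_i$. For the second, let $T\ge n\sigma_r$ be the standard deviation of $\sum_kX_k$, so that $T^2=n+2\binom n2\bar\rho(\Sigma)$. The new sum has variance $T^2-2Ta_i+2$. This is at least $1$, and it increases with $T$ for $T\ge1$. Hence it is at least $(n\sigma_r)^2-2d_i$, whether $n\sigma_r<1$ or $n\sigma_r\ge1$. This proves \eqref{replace}.

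To restore the mean correlation, put $M=M_n(1-\varepsilon)$ and $\Sigma_t=M+e^{-t}(\Sigma'-M)$. By \eqref{plackett} and lemma \ref{cone}, $\frac d{dt}\cE(\Sigma_t)\le h^2\cE(\Sigma_t)$. Choose $t=d_i/\{\binom n2(1-\varepsilon-r)\}$. Then
$$1-\varepsilon-\bar\rho(\Sigma_t)\le e^{-t}(1+t)(1-\varepsilon-r)\le1-\varepsilon-r,$$
so $\Sigma_t\in\mathcal C_\varepsilon$. Therefore $\cE(\Sigma)\le\cE(\Sigma_t)\le e^{h^2t}\cE(\Sigma')$, and
$$pF_i-P_i=\cE(\Sigma)-\cE(\Sigma')\le h^2t\,\cE(\Sigma)\le h^2t\,\cE(M_n(r)).$$
For $r>0$, apply lemma \ref{cone} along the equicorrelated matrices. For $r\le0$, use the monotonicity in \eqref{plackett}. In both cases
$$\cE(M_n(r))\le(1-r_+)^{-h^2}\cE(I)\le(1-r_+)^{-h^2}\kappa\tbinom n2p^2,$$
where the last step is the second Bonferroni inequality. Finally, $F_i\ge1-(n-1)p=1-\alpha+p$. \done

We can now prove theorem \ref{finite}. Suppose first that $r>-1/(n-1)$. By \eqref{cond}, lemma \ref{minimizer}(b) puts every index in $S$ for all sufficiently small $\varepsilon$, since the spare term $p$ absorbs the effect of $\varepsilon$. By part (a), the minimizer is equicorrelated, and by \eqref{plackett} it is $M_n(r)$. Letting $\varepsilon\downarrow0$ covers all nonsingular $\Sigma$. For singular $\Sigma$, apply this to $(1-t)\Sigma+tM_n(r)$ and let $t\downarrow0$.

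If $r=-1/(n-1)$, then \eqref{cond} also holds with $(1-t)r$ in place of $r$ for small $t>0$. Apply the result to $(1-t)\Sigma+tI$ and let $t\downarrow0$. \done

\head{Proof of theorem \ref{threshold}}
From now on $\alpha$ is fixed, and $Z,\xi_1,\xi_2,\ldots$ denote independent standard normal variables. We need a standard limit of the type found in Mittal and Ylvisaker (1975).

\begin{lemma}\label{equi}
Let $Y_1,\ldots,Y_N$ be jointly normal and exchangeable, with mean $\mu$, variance $v=1+o(c^{-2})$ and covariance $\eta$. Suppose that $N/n\to\nu\in(0,1]$, $c\mu\to\delta\in(-\infty,\infty]$ and $c^2\eta\to s\in[0,\infty)$. Then
$$P(\max_jY_j\le c)\to E\exp\big(-\alpha\nu e^{\delta+\sqrt sZ-s/2}\big).$$
\end{lemma}

\pf Represent $Y_j=\mu+\sqrt{v-\eta}\,(\xi_j-\bar\xi)+\sqrt{\eta+(v-\eta)/N}\,Z$. The variable $G_N=c(\max_j\xi_j-c)$ satisfies $P(G_N\le x)\to\exp(-\alpha\nu e^{-x})$. The result follows from
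$$c(\max_jY_j-c)=G_N+c\mu+\sqrt sZ-s/2+o_P(1).$$
\done

Let $f_N(\rho)$ be the probability that $N$ standard normal variables with common correlation $\rho$ are all at most $c$. For any sequences with $2\le N\le n$, $\rho>-1/(N-1)$ and $c^2\rho\to0$, we have
\begin{equation}\label{fN}
f_N(\rho)=e^{-Np}+o(1),\qquad f_N'(\rho)=\tbinom N2h^2p^2\,(e^{-Np}+o(1)).
\end{equation}
The first statement follows from lemma \ref{equi}. For the second, use \eqref{plackett} and $\phi_\rho(c,c)\sim h^2p^2$. Given that two variables equal $c$, the others have mean $o(1/c)$, variance $1+o(c^{-2})$ and covariance $o(c^{-2})$, so the lemma applies again. Along subsequences with $N/n\to0$, the union bound replaces the lemma.

\medskip\noindent\emph{Part (a).} Suppose that the claim fails for infinitely many $n$. We pass to subsequences without changing notation. By continuity, we can choose $\varepsilon=\varepsilon_n\to0$ so that a minimizer $\Sigma$ on $\mathcal C_\varepsilon$ has $F(\Sigma)<f_n(r)$. It is not equicorrelated, so some index lies outside the set $S$ of lemma \ref{minimizer}. Put $N=|S|$.

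\emph{Step 1: the indices outside $S$ are rarely rejected.} Lemma \ref{minimizer}(b) gives $P_i/p\ge0.9-(u+o(1))(a_i)_+$. It follows that $u>0$. Since $u<1$, it also follows that $a_i\ge0.01$ for all $i\notin S$ when $n$ is large. If the standardized average is at most $c/400$, the conditional mean of such an $X_i$ is at most $ca_i^2/4$. Moreover, $(1-a^2/4)^2\ge(1-a^2)(1+a^2/2)$. Consequently, for a constant $\delta_0>0$ and large $n$,
\begin{equation}\label{rare}
P(\max_{i\notin S}X_i>c)\le\bar\Phi(c/400)+n\bar\Phi\big(c\sqrt{1+10^{-4}/2}\big)\le n^{-\delta_0}.
\end{equation}

\emph{Step 2: the variables in $S$ are nearly independent.} We have $F(\Sigma)<f_n(r)\to e^{-\alpha}$. So \eqref{rare} and the union bound give $\liminf N/n>0$. By lemma \ref{minimizer}(a), the variables in $S$ have a common correlation $\rho$, and
$$F(\Sigma)\le f_N(\rho)\le F(\Sigma)+n^{-\delta_0}.$$
We may assume that $N/n\to\nu$ and $c^2\rho\to s\in[0,\infty]$. Put $s'=\min(s,1)$. Monotonicity and lemma \ref{equi} give
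$$E\exp\big(-\alpha\nu e^{\sqrt{s'}Z-s'/2}\big)\le e^{-\alpha}.$$
By the strict form of Jensen's inequality, $\nu=1$ and $s=0$. In particular, $F(\Sigma)\to e^{-\alpha}$.

\emph{Step 3: a sharper replacement.} For $i\notin S$, form $\Sigma'$ as in \eqref{replace}. This time, restore the mean correlation by raising only the correlations inside $S$, each by $t=d_i/\binom N2=O(1/n)$.

The resulting matrix lies in $\mathcal C_\varepsilon$. Indeed, the vectors supported on $S$ with zero sum form an eigenspace of $\Sigma'$, whose eigenvalue becomes $1-\rho-t\ge\varepsilon$. On the orthogonal complement of this space, the added matrix is positive semidefinite.

Dropping the constraints outside $S$ can only increase the weights $w_{jk}$ for $j,k\in S$. So by \eqref{fN}, this operation raises $F$ by at most $d_ih^2p^2(e^{-\alpha}+o(1))$. Now $d_ih^2p\le\alpha h^2\sigma_ra_i=(u+o(1))a_i$ and $F_i\ge F(\Sigma)$. Minimality and \eqref{replace} therefore give
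\begin{equation}\label{sharp}
P_i/p\ge e^{-\alpha}(1-ua_i)-o(1)\qquad\text{uniformly in }i\notin S .
\end{equation}
The right side is bounded away from zero, and the events defining the $P_i$ are disjoint. Hence \eqref{rare} yields $n-N=O(n^{1-\delta_0})$.

\emph{Step 4: the contradiction.} Choose $i\notin S$. By lemma \ref{minimizer}(a), $X_i$ has the same correlation $\gamma$ with every variable in $S$. Summing row $i$ of $\Sigma$ gives $N\gamma\ge n\sigma_ra_i-(n-N)$. So we may assume that $a_i\to a\in[0.01,1]$ and $c^2\gamma\to\delta\in[ua/\alpha,\infty]$. By the Cauchy--Schwarz inequality,
$$\gamma^2\le\mathrm{Var}\Big(N^{-1}\sum_{j\in S}X_j\Big)=o(c^{-2}).$$
Since $\gamma>0$ for large $n$, lemma \ref{equi} gives
$$P_i/p\le P(\max_{j\in S}X_j\le c\mid X_i=c)\to\exp(-\alpha e^\delta)\le\exp(-\alpha e^{ua/\alpha}).$$
Comparison with \eqref{sharp} shows that $\chi(ua)\ge0$. This is impossible, because $0<ua<u_\alpha$.

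\medskip\noindent\emph{Part (b).} Choose $b\in(0,1)$ with $b^2+2b(1-b)/n=r$, so that $c^2b\to u/\alpha$. Let $\Sigma$ be the correlation matrix of
$$X_1=Z,\qquad X_j=bZ+\sqrt{1-b^2}\,\xi_j\quad(j\ge2).$$
Then $\bar\rho(\Sigma)=r$. Under both $\Sigma$ and $M_n(b^2)$,
$$F=f_{n-1}(b^2)-p\,P(\max_{j\ge2}X_j\le c\mid X_1>c).$$
Given $X_1>c$, the ratio $X_1/c$ tends to $1$ in probability. By lemma \ref{equi}, the conditional probability tends to $\exp(-\alpha e^{u/\alpha})$ under $\Sigma$ and to $e^{-\alpha}$ under $M_n(b^2)$. Also, \eqref{fN} gives $f_n(r)-f_n(b^2)=p(ue^{-\alpha}+o(1))$. Altogether,
$$f_n(r)-F(\Sigma)=pe^{-\alpha}(\chi(u)+o(1)),$$
which is positive for large $n$. \done

\head{Proof of theorem \ref{envelope}}
For large $n$, condition \eqref{cond} holds for all $r\le c^{-5}$. In this range, the result follows from theorem \ref{finite} by integrating $f_n'/f_n$ with the help of \eqref{fN}.

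Assume from now on that $r\ge c^{-5}$, and put $u=\alpha c^2\sqrt r$. Then
$$\Psi_n(r)=c^{-2}\max_{0\le\theta\le1}(\theta u-\theta^2/2)\ge\tfrac12\alpha^2c^{-3}$$
for large $n$. So errors bounded by a negative power of $n$ are negligible.

\medskip\noindent\emph{The extremal example.} If $u\le1$, then $M_n(r)$ attains the stated value, by \eqref{fN}. If $u>1$, put $b=1/(\alpha c^2)$ and $k=\lceil n(\sigma_r-b)/(1-b)\rceil\le n$, and take
$$X_1=\cdots=X_k=Z,\qquad X_j=bZ+\sqrt{1-b^2}\,\xi_j\quad(j>k).$$
The standard deviation of $\bar X$ is at least $\mathrm{Cov}(\bar X,Z)\ge\sigma_r$, so $\bar\rho\ge r$. Also $F\le f_{n-k}(b^2)$, where $f_0=1$ and $f_1=1-p$. By \eqref{fN},
$$\log\frac F{(1-p)^n}\le-k\log(1-p)+\frac{1+o(1)}{2c^2}=(1+o(1))\Big\{\alpha(\sqrt r-b)+\frac1{2c^2}\Big\}=(1+o(1))\Psi_n(r).$$

\noindent\emph{The lower bound on $F$.} We need an approximate product inequality for unequal cutoffs. Mulgund (2026a) derives related bounds by exponential tilting. The following form has a short direct proof.

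\begin{lemma}\label{product}
Let $Y\sim N_n(0,\Gamma)$, where $\Gamma$ is any correlation matrix. For all real $b_1,\ldots,b_n$,
$$P(Y_i\le b_i\ \forall i)^2\ge\prod_i\Phi(b_i)^2-\sum_i\phi(b_i)^2 .$$
\end{lemma}

\pf Let $L(t)$ be the probability of this event under $(1-t)I+t\Gamma$. Fix $0<t<1$, and write $L_i$ and $L_{ij}$ for the derivatives of $L$ in the cutoffs. Let $q(x)$ be the conditional probability of the other constraints given $Y_i=x$. By log-concavity, $-q'/q$ is nondecreasing. Hence
$$t\sum_{j\ne i}\Gamma_{ij}L_j=-\int_{-\infty}^{b_i}q'\phi\le-\frac{q'(b_i)}{q(b_i)}\,L=\frac{tL}{L_i}\sum_{j\ne i}\Gamma_{ij}L_{ij}.$$
Multiply by $L_i/t$ and sum over $i$. Plackett's identity and $\Gamma\succeq0$ give
$$(L^2)'(t)\ge\sum_{i\ne j}\Gamma_{ij}L_iL_j\ge-\sum_iL_i^2\ge-\sum_i\phi(b_i)^2 .$$
Integration over $t$ completes the proof. \done

The estimates below are uniform in $\Sigma$, so by continuity we may take $\Sigma$ nonsingular. Let $\sigma\ge\sqrt r$ be the standard deviation of $\bar X$, and put $Z=\bar X/\sigma$ and $a_i=\mathrm{Corr}(X_i,Z)$. Given $Z=z$, the standardized cutoffs and the expected number of rejections are
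$$b_i(z)=\frac{c-a_iz}{\sqrt{1-a_i^2}},\qquad\Lambda(z)=\sum_i\bar\Phi(b_i(z)).$$
Since $\sum_ia_i=n\sigma$, we have
\begin{equation}\label{moments}
E\Lambda(Z)=\alpha,\qquad E[Z\Lambda(Z)]=\phi(c)\sum_ia_i=\alpha h\sigma .
\end{equation}

For $|z|\le c/2$, the Cauchy--Schwarz inequality gives $b_i\ge\sqrt{c^2-z^2}\ge\sqrt3c/2$. By Mills' ratio,
$$\sum_i\bar\Phi(b_i)^2\le\sum_i\phi(b_i)^2\le n^{-3/4+o(1)}\Lambda(z).$$
Also $\prod_i\Phi(b_i)\ge e^{-\Lambda}-\sum_i\bar\Phi(b_i)^2$. If $\Lambda(z)\le\log n$, lemma \ref{product} now gives
$$P(\max_iX_i\le c\mid Z=z)\ge e^{-\Lambda(z)}-n^{-3/8+o(1)}.$$
This bound is trivial if $\Lambda(z)>\log n$. As $P(|Z|>c/2)=n^{-1/4+o(1)}$, we obtain for large $n$
\begin{equation}\label{mixed}
F(\Sigma)\ge Ee^{-\Lambda(Z)}-n^{-1/5}.
\end{equation}

Fix $0<\zeta<1$ and set
$$\theta=\zeta\min(u,1),\qquad t=\theta/c,\qquad y=(1-tZ)_+,\qquad\lambda=\alpha(1-th\sigma).$$
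For large $n$, we have $0\le\lambda\le\alpha$. By \eqref{moments}, $E[(1-tZ)(\lambda-\Lambda)]=0$. Since $\Lambda\le n$, it follows that
$$E[y(\lambda-\Lambda)]\ge-nE(tZ-1)_+\ge-n\phi(c/\zeta)=-n^{1-\zeta^{-2}+o(1)}.$$
Next, $y-y\log y=1-\frac12(y-1)^2+O(|y-1|^3)$ and $|y-1|\le t|Z|$. Apply the tangent inequality $e^x\ge yx+y-y\log y$ with $x=\lambda-\Lambda$, and take expectations. This gives
$$Ee^{-\Lambda}\ge e^{-\lambda}\big\{1-t^2/2-O(t^3)-n^{1-\zeta^{-2}+o(1)}\big\}.$$
We combine this with \eqref{mixed} and the inequalities $(1-p)^n\le e^{-\alpha}$, $h\sigma\ge c\sqrt r$ and $t^2\le2\Psi_n(r)$. The result is
$$\log\frac{F(\Sigma)}{(1-p)^n}\ge\frac{\theta u-\theta^2/2}{c^2}-o(\Psi_n(r))\ge(\zeta-o(1))\Psi_n(r).$$
Letting $\zeta\uparrow1$ completes the proof. \done

\head{Remarks}
The argument for $r\ge c^{-5}$ does not use theorem \ref{finite}. In that range, theorem \ref{envelope} holds for every fixed $0<\alpha<1$.

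\section{Numerical results}

Condition \eqref{cond} can be checked by hand. Jensen's inequality gives $e^{h^2}\le E(e^{hX_1}\mid X_1>c)\le e^{h^2/2}/p$, and hence $h^2\le2\log(1/p)$.

\begin{corollary}
Suppose that $n\bar\Phi(c)\le0.026$, or that $n\ge400$ and $n\bar\Phi(c)\le0.052$. Then every correlation matrix with $\sum_{i<j}\rho_{ij}\ge0$ satisfies
$$P(X_1\le c,\ldots,X_n\le c)\ge\Phi(c)^n .$$
\end{corollary}

\pf For $n=2$ this is Slepian's inequality. For $n\ge3$, we have $c>2.37$ and so $\kappa<1.2$. At $r=0$, the left side of \eqref{cond} is at most
$$\alpha(1+2.4B),\qquad B=\frac{\sqrt n-1}n\log\frac n\alpha .$$
This bound increases with $\alpha$. At $\alpha=0.026$, put $x=\sqrt n$ and use $\log x\le x/e$. Then
$$B\le(3.69+0.736x)(x-1)/x^2=0.736+2.954/x-3.69/x^2<1.33.$$
At $\alpha=0.052$ and $n\ge400$, we have $B\le\log(20n)/\sqrt n<0.45$. In both cases the bound is below $0.11$, and theorem \ref{finite} applies. \done

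\v Sid\'ak's cutoff at level $\alpha'$ satisfies $n\bar\Phi(c)\le-\log(1-\alpha')$. So when $\bar\rho\ge0$, his one-sided procedure controls the FWER for all $n$ if $\alpha'\le0.025$, and for $n\ge400$ if $\alpha'\le0.05$.

Table 1 takes $n=5000$, the size simulated by Das and Bhandari (2023). Its entries come from $h^2\le2\log(1/p)$ and $\kappa<1.07$. In each listed range, $\FWER(\Sigma)\le\FWER(M_n(\bar\rho))$ for every $\Sigma$.

\begin{table}[ht]
\centering
\caption{Ranges covered by theorem \ref{finite} for $n=5000$}
\begin{tabular}{|c|c|c|}\hline
$\alpha$ & Mean correlation & Upper bound on the left side of \eqref{cond}\\\hline
0.01 & $\bar\rho\le0.025$ & 0.100\\
0.025 & $\bar\rho\le0.009$ & 0.105\\
0.05 & $\bar\rho\le0.0018$ & 0.108\\\hline
\end{tabular}
\end{table}

The asymptotic thresholds in $r$ are sharp. The restrictions on the level come from the constant $0.89$ in lemma \ref{exchange}, which we do not claim to be optimal. It remains open whether theorem \ref{threshold}(a) holds for every $\alpha<1$.

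\begin{thebibliography}{99}\small
\bibitem{a} Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal distribution. arXiv:1908.02193.
\bibitem{b} Das, N. and Bhandari, S. K. (2023). Correction factor of FWER for normal distribution in nearly independent setup. arXiv:2306.10546. See also \emph{Statist. Probab. Lett.} 219 (2025), 110340.
\bibitem{c} Datta, S. and Dey, M. (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.
\bibitem{d} Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193, 109700.
\bibitem{e} Dunnett, C. W. and Tamhane, A. C. (1995). Step-up multiple testing of parameters with unequally correlated estimates. \emph{Biometrics} 51, 217--227.
\bibitem{f} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.
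\bibitem{g} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\bibitem{h} Hochberg, Y. and Tamhane, A. C. (1987). \emph{Multiple Comparison Procedures}. Wiley.
\bibitem{i} Iyengar, S. (1988). Evaluation of normal probabilities of symmetric regions. \emph{SIAM J. Sci. Statist. Comput.} 9, 418--423.
\bibitem{j} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\bibitem{k} Mulgund, A. (2026a). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
\bibitem{l} Mulgund, A. (2026b). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
\bibitem{m} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.
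\bibitem{n} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\bibitem{o} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\bibitem{p} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\bibitem{q} Szarek, S. J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. \emph{J. Multivariate Anal.} 68, 193--211.
\end{thebibliography}
\end{document}
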